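\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbT}{\mathbb T}
\newcommand{\calR}{\mathcal R}
\newcommand{\calP}{\mathcal P}
\newcommand{\calB}{\mathcal B}
\newcommand{\one}{\mathsf 1}
\newcommand{\oddsr}{\mathrm{Odds}^r}
\newcommand{\domr}{\mathrm{dom}^r}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sd}{\mathsf d}
\newcommand{\sG}{\mathsf G}
\newcommand{\sH}{\mathsf H}
\newcommand{\sI}{\mathsf I}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\bx}{\mathbf x}

\title{Limits of Nonnegative Odds Weighting for\\ Non-monotone Missing Data with Many Rare Patterns}
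\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the complete-case missing variable condition, balancing weights are built by fitting positive propensity odds to each response pattern separately and adding the fits. Their theory keeps the patterns fixed, although many patterns in real data are rare. We determine how far this construction extends. Suppose that each incomplete pattern reveals $k$ periodic continuous variables and boundedly many discrete categories, that the densities of these variables are bounded below and $\alpha$-H\"older, and that the regression functions are $s$-H\"older, with $\alpha,s>k/2$. Let a fixed fraction of the $N$ cases be complete, and let each incomplete pattern have expected size $m\ge1$. Among averages weighted by separately fitted nonnegative odds, without renormalization, the best worst-case error is $N^{-\min(1/2,\beta)+o(1)}$. Here $\beta=4/(k+4)$ if $m=o(\log N)$, and $\beta=4(k+\alpha)/(k^2+4k+4\alpha)$ if $\log N\ll m\le N^{o(1)}$. For $k\ge5$, root-$N$ accuracy thus requires order $\log N$ observations per pattern. This many suffice for efficiency when $\alpha>k(k-4)/4$, whereas a power of $N$ is necessary when $\alpha<k(k-4)/4$. The lower bounds hold in probability, for every basis, loss, penalty and within-pattern tuning rule. Signed odds estimates are efficient in the same model for all pattern sizes.
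\end{abstract}

\section{Introduction}

When several variables can be missing in any combination, the sample splits into many response patterns. The complete-case missing variable (CCMV) condition of \citet{little} identifies the full-data law by comparing every pattern with the complete cases. \citet{tws} turned this comparison into a weighting method. A logistic regression gives the odds of each pattern against the complete cases, and a complete case is weighted by the sum of its fitted odds. \citet{dwc} replaced the logistic fits by penalized tailored losses on a growing basis. For a fixed set of patterns they established efficiency, under conditions that ask the odds and the regression functions for more than $k/2$ derivatives in $k$ observed continuous variables.

The hip fracture data in \cite{dwc} have 38 patterns, of which 26 contain at most three subjects. The authors argue that such patterns are harmless because they add little to the weights. This is true of one rare pattern, but the biases of many can accumulate, as in the problem of \citet{ns}. Work on the more general pattern graph models \citep{chen,dwc2,ckb} also takes the patterns as fixed, and \citet{ckb} advise merging sparse patterns or changing their parents. We ask how rare the patterns may be before \emph{every} sum of separately fitted nonnegative odds loses the root-$N$ rate.

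The closest earlier results concern matching, which uses nonnegative weights and treats each incomplete case on its own. Its bias is of order $N^{-2/k}$ when boundary effects are excluded \citep{ai}. \citet{vty} obtained the root-$N$ rate for $k\le4$ and efficiency for $k\le3$ under mild geometric conditions. In higher dimensions the bias can be removed by regression adjustment \citep{ldh} or by signed local polynomial weights \citep{hm}. These papers analyze particular estimators. The obstruction behind the order $N^{-2/k}$ is the saturation of positive linear operators \citep{korovkin}, but tailored-loss weights are nonlinear, and nonlinear reweighting can reduce the bias of a kernel estimate while keeping it positive \citep{jln,ht}. Results on the nonexistence of nonnegative unbiased estimators \citep{rosenblatt,jt} do not supply the rate that we need. Neither do testing lower bounds such as that of \citet{robins09}, because an efficient estimator exists in our model.

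We prove lower bounds for all such nonnegative weights and construct weights that attain their exponents. The setting is that of periodic covariates with $\alpha$-H\"older densities bounded below and $s$-H\"older regression functions, where $\alpha,s>k/2$. Table~\ref{tab} shows the consequence for the pattern size. Its threshold $k(k-4)/4$ is quadratic in the dimension, does not depend on $s$, and exceeds $k/2$ once $k\ge7$. With $k=10$, for instance, any $\alpha>5$ is enough for a fixed set of patterns. For patterns of size $(\log N)^2$ the threshold is 15, and at $\alpha=6$ the best error is $N^{-16/41+o(1)}$.

\begin{table}[h]
\centering
\caption{Expected pattern size $m$ that separately fitted nonnegative odds need for root-$N$ accuracy of the weighted average \eqref{est}, in the worst case under Assumption~\ref{as} with $\alpha,s>k/2$.}
\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
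Dimension and smoothness & Pattern size\\
\midrule
$k\le4$ & no restriction\\
$k\ge5$ and $\alpha>k(k-4)/4$ & $m\gtrsim\log N$ is necessary and sufficient\\
$k\ge7$ and $\alpha<k(k-4)/4$ & $m>N^\tau$ is necessary, for some $\tau>0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and preliminaries}

We largely keep the notation of \cite{dwc}. The full data are a $d$-vector $L$, the response pattern is $R\in\{0,1\}^d$, and $L^r$ is the part of $L$ seen in pattern $r$. We observe $N$ independent copies of $(L^R,R)$. The complete pattern is $1_d$, and $\calR_0$ is the set of incomplete patterns. Sums over $r$ run over $\calR_0$. Write $\pi_r=P(R=r)$, let $n_r$ be the number of cases in pattern $r$, and let $n$ be the number of complete cases. The target is $\E\{\psi(L)\}$ for a known function with $|\psi|\le1$.

The dimension $d$, the set $\calR_0$, the function $\psi$ and the law of the data may change with $N$. The constants $k\ge1$, $\alpha>0$, $s>0$ and $B\ge4$ below do not. We write $\bbT^k=\bbR^k/\mathbb Z^k$ for the torus and $\|\cdot\|_{C^\rho}$ for the H\"older norm of order $\rho$. This norm includes the supremum norm and is maximized over the values of any discrete argument.

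\begin{assumption}\label{as}
For every $r\in\calR_0$:
\begin{enumerate}[label={\textbf{\Alph*:}},leftmargin=1cm]
\item The law of $L$ given $(L^r,R=r)$ equals its law given $(L^r,R=1_d)$, and $\pi_{1_d}\ge1/B$.
\item $L^r$ takes values in $\domr=\bbT^k\times\mathcal Z_r$, where $|\mathcal Z_r|\le B$. Integrals and densities on $\domr$ refer to the uniform probability measure.
\item The density $q^r$ of $L^r$ given $R=r$ and the density $p^r$ of $L^r$ given $R=1_d$ are at least $1/B$ and have $C^\alpha$ norm at most $B$.
\item The function $u^r(x)=\E\{\psi(L)\mid L^r=x,R=1_d\}$ has $C^s$ norm at most $B$.
\end{enumerate}
\end{assumption}

Assumption 1.A is the CCMV condition. Assumption 1.B bounds the dimension of each fitting problem and removes boundary effects. By Assumption 1.C, the propensity odds $\oddsr=\pi_rq^r/(\pi_{1_d}p^r)$ sum to at most $B^3$, so the complete-case propensity is bounded below however many patterns there are. For fixed patterns and a trigonometric basis, Assumptions 1.C and 1.D give the approximation rates $\mu_1=\alpha/k$ and $\mu_2=s/k$ in \cite{dwc}. The requirement there that $\mu_1,\mu_2>1/2$ becomes $\alpha,s>k/2$.

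We study the weighted average
\begin{equation}\label{est}
\hat\bbP_N\psi=\frac1N\sum_{i=1}^N\one_{R_i=1_d}\Big(1+\sum_r\hat w_i^r\Big)\psi(L_i).
\end{equation}
It is called \emph{patternwise} if, for each $r$, the numbers $\hat w_i^r$ are measurable functions of the labels $R_1,\dots,R_N$, of the values $L_j^r$ with $R_j\in\{r,1_d\}$, and of an independent random seed. It is \emph{nonnegative} if all $\hat w_i^r\ge0$. Logistic odds have both properties. So do the tailored-loss odds of \cite{dwc}, for any basis and penalty, when the tuning parameters are deterministic or are cross-validated within each pattern.

The efficient influence function \citep[Theorem 1]{dwc} is
\[
F(L,R)=\one_{R=1_d}\Big[\psi(L)+\sum_r\oddsr(L^r)\{\psi(L)-u^r(L^r)\}\Big]+\sum_r\one_{R=r}u^r(L^r)-\E\{\psi(L)\}.
\]
It is uniformly bounded under Assumption~\ref{as}. We call \eqref{est} \emph{efficient} if its error equals $N^{-1}\sum_iF(L_i,R_i)+o_p(N^{-1/2})$. All stochastic orders are uniform over the laws considered.

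The lower bound uses the following non-monotone design with $M$ incomplete patterns. Let $L=(X,Y,Z_1,\dots,Z_M)$, where $X\in\bbT^k$ and the other variables take values in $\{-1,1\}$. Let $\psi(L)=Y$, and let the $r$th incomplete pattern reveal $(X,Z_r)$. Denote by $\calP_M$ the laws that satisfy Assumption~\ref{as} with $\pi_{1_d}=1/2$ and $\pi_r=1/(2M)$. The expected pattern size is $m=N/(2M)$. Put
\[
\beta_0=\frac4{k+4},\qquad\beta_\alpha=\frac{4(k+\alpha)}{k^2+4(k+\alpha)}.
\]
Then $\beta_0<1/2$ exactly when $k\ge5$, and $\beta_\alpha<1/2$ exactly when $\alpha<k(k-4)/4$.

\begin{theorem}\label{lower}
There is an absolute constant $c_*>0$ such that, in each of the following cases and for all sufficiently large $N$, every nonnegative patternwise estimator satisfies
\[
\sup_{P\in\calP_M}P\big(|\hat\bbP_N\psi-\E\{\psi(L)\}|>N^{-\beta}\big)\ge c_*.
\]
\begin{enumerate}[label=(\alph*)]
\item $\beta_0<\beta<1/2$ and $1\le m\le c_0\log N$, where $c_0>0$ depends on $k,\alpha,s,\beta$.
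\item $\beta_\alpha<\beta<1/2$ and $1\le m\le N^\tau$, where $\tau>0$ depends on $k,\alpha,s,\beta$.
\item $\alpha=\mu_1k$, $s=\mu_2k$ and $1\le m\le N^\tau$ for a given $0<\tau<1/(2+4\mu_1+2\mu_2)$, where $k\ge k_0$, and both $k_0$ and $\beta<1/2$ are determined by $\mu_1,\mu_2,\tau$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It allows any $\alpha,s>0$ and uses only laws with $p^r\equiv1$, so knowledge of the complete-case densities does not help. Since the bound is in probability, it rules out uniform root-$N$ tightness, and not merely a bound on the mean squared error. Part (c) shows that the patterns need not be tiny. In high dimensions, with $\mu_1$ and $\mu_2$ near $1/2$, it reaches sizes near $N^{1/5}$.

\section{Construction of the weights}\label{s:con}

In this section, we build nonnegative patternwise weights that attain the exponents in Theorem~\ref{lower}(a) and (b). We start from a positive kernel estimate, whose bias is of order $h^2$ at bandwidth $h$. We then cancel most of that bias by slightly changing the masses of the observations. The pattern $r$ is fixed, and we omit it from $p^r$, $q^r$ and $u^r$.

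\subsection{Odds as a ratio of density estimates}

Choose a smooth even function $\varphi:\bbR^k\to[0,1]$ that equals one for $|\nu|\le1$ and zero for $|\nu|\ge2$. For $l\ge0$, let $S_l$ multiply the Fourier coefficient at $\nu\in\mathbb Z^k$ by $\varphi(2^{-l}\nu)$. Set $S_{-1}=0$ and $\Delta_l=S_l-S_{l-1}$. Let $K_h$ be Gaussian smoothing, with multiplier $\exp(-2\pi^2h^2|\nu|^2)$. These operators act on $\domr$ separately for each discrete value. We write their symmetric kernels as $S_l(y,x)$, $\Delta_l(y,x)$ and $K_h(y,x)$, and note that $K_h(y,x)\ge0$.

Let $x_1,\dots,x_{n_r}$ be the observations in pattern $r$. Put $\rho=\min(\alpha,s)$ and choose $l_p$ with $2^{l_p}\asymp N^{1/(2\rho+k)}$. Define
\[
\tilde p(y)=\frac1n\sum_{i:R_i=1_d}S_{l_p}(y,L_i^r),\qquad\hat p=\max\{\tilde p,1/(2B)\},
\]
and
\begin{equation}\label{weights}
\hat q(y)=\frac1{n_r}\sum_{j=1}^{n_r}(1+\xi_j)K_h(y,x_j),\qquad
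\hat w_i^r=\frac{n_r\,\hat q(L_i^r)}{n\,\hat p(L_i^r)}.
\end{equation}
An empty pattern receives zero weights. The weights are nonnegative if all $|\xi_j|\le1$. Reweighting the terms of a kernel estimate is an idea of \citet{jln} and \citet{ht}. The difficulty here is that $n_r$ is only of order $\log(1/h)$, so $q$ cannot be estimated anywhere near the accuracy required of the bias.

Let $\ell=\lfloor\log_2(1/h)\rfloor$, $D_l=(K_h^{-1}-\Id)\Delta_l$ and $\Theta=\sum_{l=0}^\ell D_lq$. Then
\begin{equation}\label{theta}
K_h(q+\Theta)-q=(K_h-\Id)(q-S_\ell q),
\end{equation}
which is $O(h^\alpha)$. We therefore look for a uniformly small statistic $\Xi(y)$ whose mean, multiplied by $q$, is close to $\Theta$ when tested against smooth functions.

Set $m_0=\lceil C_0\log(1/h)\rceil$ for a large constant $C_0$. If $n_r<m_0$, take all $\xi_j=0$. Otherwise split the observations into blocks with sizes in $[m_0,2m_0)$. If $x_j$ is the first point of a block of size $m'$, put $\xi_j=m'\,\Xi(x_j)$, where $\Xi$ is computed from the other points of that block. All remaining $\xi_j$ are zero.

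\subsection{Unbiased series for a density and its reciprocal}

Within a block, we spend $\lfloor m_0/2\rfloor$ of the other points on a pilot estimate $\tilde q$. It is the maximum of $1/B$ and the average of $S_{l_*}(\cdot,x_j)$ over these points, where $l_*\ge1$ is a large constant. The points that are left serve as arguments of the functions below.

A \emph{series} is a sequence $\sG=(\sG_c)_{c\ge0}$ of functions $\sG_c(y;\bx)$ of $y$ and of finitely many sample points. Let $\bar\sG_c(y)$ be the mean over independent arguments with density $q$, holding the pilot fixed, and let $\bar\sG=\sum_c\bar\sG_c$. The product of two series is
\[
(\sG\star\sH)_c=\sum_{c'+c''=c}\sG_{c'}\sH_{c''},
\]
where the two factors in each term are evaluated at disjoint sets of sample points. For absolutely convergent series, its mean is $\bar\sG\bar\sH$.

The series $\sQ_c(y;x)=\Delta_c(y,x)$ has mean $q$. For the reciprocal, set
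\[
\sd_{l_*}(y,x)=1-\frac{S_{l_*}(y,x)}{\tilde q(y)},\qquad\sd_l(y,x)=-\frac{\Delta_l(y,x)}{\tilde q(y)}\quad(l>l_*).
\]
Their means add up to $1-q/\tilde q$. The geometric series for $1/q$ then leads to
\[
\sI_c(y;\bx)=\frac1{\tilde q(y)}\sum_{j\ge0}\ \sum_{\substack{l_1+\dots+l_j=c\\ l_1,\dots,l_j\ge l_*}}\ \prod_{i=1}^j\sd_{l_i}(y,x_i),
\]
with $\sI_0=1/\tilde q$. Roughly, the term with index $c$ has size $2^{kc}$ and mean $2^{-\alpha c}$. The correction $\Theta$ is of order $h^2$, so we can afford terms with $2^{kc}$ up to $h^{-2}$. This explains the bias $h^{2+2\alpha/k}$ that we will obtain. Truncating products by their total resolution is the hyperbolic truncation used by \citet{robins08}.

\subsection{Correction across scales}

One truncation is not enough, because the high frequencies of $\Theta$ leave less room for the reciprocal. We therefore smooth the discarded part and correct it again at a coarser scale.

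Fix $2<\sigma<\min(\alpha,2+2\alpha/k)$ and $0<\epsilon<1/2$. Put $\mu=\sigma/2-1$, so that $k\mu<\alpha$, and choose $\Lambda$ with $2^k<\Lambda<2^{\alpha/\mu}$. For each $l\in\{0,\dots,\ell\}$, let
\[
l(t)=\max\{l+1-t\lceil\epsilon\ell\rceil,\,0\},\qquad t=0,\dots,T,
\]
where $T$ is the first index with $l(T)=0$. Start from the series with $\sG^{l,0}_0(y;x)=D_l(y,x)$ and all other terms zero. For $t=0,\dots,T$, carry out three steps.
\begin{enumerate}
\item Form $\sH^{l,t}=\sI\star S_{l(t)}\sG^{l,t}$, where $S_{l(t)}$ acts on the variable $y$ of each term.
\item Let $\Xi^{l,t}$ be the sum of the terms $\sH_c^{l,t}$ whose index satisfies
\begin{equation}\label{keep}
h^2\,4^l\,2^{kl(t)}\Lambda^c\le h^\epsilon.
\end{equation}
\item Replace these terms of $\sH^{l,t}$ by zero, and let $\sG^{l,t+1}$ be the product of $\sQ$ with the resulting series.
\end{enumerate}
Finally, set $\Xi=\sum_{l}\sum_{t}\Xi^{l,t}$. This is a finite sum and does not involve the unknown density.

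\section{Asymptotic properties}

We first state the bias bound for one pattern, and then its consequence for the weighted average.

\begin{theorem}\label{bias}
Suppose that Assumptions 1.B and 1.C hold, that $2<\sigma<\min(\alpha,2+2\alpha/k)$, and that $0<\epsilon<1/2$. There are constants $l_*$, $C_0$ and $C$ such that the following holds for all sufficiently small $h$ and all $n_r\ge m_0$. We have $|\xi_j|\le1$ for every sample, and $\bar q=\E(\hat q\mid n_r)$ satisfies
\[
\|\bar q-q\|_\infty\le Ch^{\epsilon/2},\qquad
\Big|\int(\bar q-q)g\Big|\le Ch^{(1-2\epsilon)\sigma}\|g\|_{C^\sigma}\quad\text{for all }g\in C^\sigma.
\]
\end{theorem}

Appendix~\ref{app:bias} contains the proof. The next result applies to any family of patterns. The tuning of the estimators may depend on $k,\alpha,s,B$ and on the exponent sought.

\begin{theorem}\label{upper}
Suppose that Assumption~\ref{as} holds with $\alpha,s>k/2$.
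\begin{enumerate}[label=(\alph*)]
\item With all $\xi_j=0$ and a suitable $h$, the nonnegative weights \eqref{weights} give an efficient estimator if $k\le3$, and error $O_p(N^{-\beta_0})$ if $k\ge4$.
\item Let $k\ge4$ and $\min_rN\pi_r\ge C\log N$ for a sufficiently large constant $C$. With the correction of Section~\ref{s:con}, suitably tuned, the weights are nonnegative. They give an efficient estimator if $\alpha>k(k-4)/4$. Otherwise they give error $O_p(N^{-\beta})$ for any prescribed $\beta<\beta_\alpha$, with $C$ depending on $\beta$.
\item With all $\xi_j=0$, a suitable $h$, and $S_\ell$ in place of $K_h$, the signed weights \eqref{weights} give an efficient estimator for every $k$.
\end{enumerate}
Parts (a) and (c) place no restriction on the number or the sizes of the incomplete patterns.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Part (b) is the new upper bound. Parts (a) and (c) are versions, for many patterns, of known facts about matching and higher-order smoothing \citep{vty,hm}. Part (c) shows that the loss in Theorem~\ref{lower} is caused by the sign constraint on the separate fits, since the data themselves permit efficient estimation.

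No estimator beats $N^{-1/2}$ on $\calP_M$, as one sees from the Bernoulli submodel in which $Y$ is independent of everything else. Theorems~\ref{lower} and~\ref{upper} therefore give the exact exponents.

\begin{corollary}
Let $\alpha,s>k/2$. The supremum of the $\beta$ for which some nonnegative patternwise estimator has error $O_p(N^{-\beta})$ uniformly on $\calP_M$ is
\[
\begin{cases}
\min(1/2,\beta_0)&\text{if }1\le m=o(\log N),\\
\min(1/2,\beta_\alpha)&\text{if }m/\log N\to\infty\text{ and }m=N^{o(1)}.
\end{cases}
\]
\end{corollary}

\section{Discussion}

The asymptotic normality in Theorem 3 of \cite{dwc} cannot be made uniform over many rare patterns when $k\ge5$, whatever is done to the basis or the penalties. In our model the obstruction is absent for $k\le4$, and the hip fracture analysis has only three continuous variables. The lower bound also indicates the remedies. One can allow the individual odds estimates to be negative, add a regression adjustment, or share information between patterns. A tuning parameter selected jointly from all patterns and division by the total weight are forms of sharing, and Theorem~\ref{lower} does not cover them. When the constant function is balanced exactly, however, the total weight is $N$, so the theorem also applies to the root of the weighted estimating equation for a mean.

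Several questions remain. We have not determined the largest possible $\tau$ in Theorem~\ref{lower}(b). At $\alpha=k(k-4)/4>k/2$ we obtain the exponent $1/2$, but do not decide whether the exact root-$N$ rate is attainable. Our upper bounds use periodicity and smooth complete-case densities, and they concern the weights of Section~\ref{s:con}, not the tailored-loss weights. That construction has large constants, and its purpose is to show that the lower bounds are sharp.

\appendix

\section{Proof of Theorem \ref{lower}}\label{app:lower}

\noindent{\bf Proof sketch:}
The expected weights are polynomials in the density of a pattern. If the estimator is accurate for densities near the uniform one, we can extrapolate to a density that vanishes quadratically at a point, and conclude that almost no weight is placed there. This is a several-observation form of Korovkin's quadratic test \citep{korovkin}. Nonnegative weights must then sit very close to the incomplete observations. Few complete cases are that close, so the variance is large.

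\begin{proof}
Fix $0<a<k/2$, and put $\eta=10^{-5}$ and $c_*=\eta/1536$. Constants depend only on $k,\alpha,s,a$. Note that $M\le N$. Let $0<b\le1/4$, let $j\ge2$ be even, and let $J\ge j$ be an integer. Let $\bar n\ge1$ be an integer with $P(\max_rn_r\le\bar n)>1/2$, and let
\begin{equation}\label{epscond}
N^{-1}+b^{2k}M^{-1}\le\varepsilon^2\le1.
\end{equation}
Suppose that the error of some nonnegative patternwise estimator exceeds $\varepsilon$ with probability at most $c_*$ under every law in $\calP_M$. Steps 1--5 show that
\begin{equation}\label{key}
e^{-C\bar nb^k}\Big(\frac{b^k}{N\varepsilon}\Big)^{2/a}
\le C^J\left[\binom{\bar n-1}{j}b^{kj}+b^{-k-s-j\alpha}(\varepsilon+\varrho)\right],
\end{equation}
where $\varrho=\one_{J<\bar n}N^2b^{\alpha J}e^{\bar n(3b)^k}$. Step 6 chooses parameters that violate this inequality.

\medskip\noindent\emph{Step 1: a family of laws.}
Identify $\bbT^k$ with $[-1/3,2/3)^k$. Take smooth functions $\phi,\chi:\bbR^k\to[0,1]$ such that $\phi=1$ on $[0,1]^k$, $\phi=0$ outside $[-1,2]^k$, $\chi=0$ outside $[0,1]^k$, and $\int\chi>0$. Write $\chi_b=\chi(\cdot/b)$. For $z,v\in[0,1]^k$ and $0\le t\le t_0=c_1b^\alpha$, define
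\begin{gather*}
f_z(x)=\phi(x/b)\Big\{1-\frac{|x/b-z|^2}{4k}\Big\},\qquad\bar f_z=\int f_z,\qquad
q_{t,z}=\frac{1-tf_z}{1-t\bar f_z},\\
u_v(x)=A_0\,\chi_b(x)\sum_{|\iota|\le2j}v^\iota(x/b)^\iota,\qquad A_0=c_1^{\,j}b^s.
\end{gather*}
Here $\iota$ is a multi-index, so $u_0=A_0\chi_b$. We have $0\le f_z\le1$ and $\bar f_z\le(3b)^k\le3/4$. Both $f_z(x)$ and $\bar f_z$ are quadratic polynomials in $z$. For a small constant $c_1\in(0,1)$, we have $\|tf_z\|_{C^\alpha}\le1/4$ and $\|u_v\|_{C^s}\le1/2$.

Let $X$ be uniform among complete cases, with density $q^r\in\{1,q_{t,z}\}$ in pattern $r$. Let the $Z$'s be fair signs, independent of each other and of $(X,Y,R)$, and let $\E(Y\mid X,R)=u_v(X)$. Each such law lies in $\calP_M$, and
\[
\E(Y)=\frac12\int u_v+\frac1{2M}\sum_r\int u_vq^r.
\]
Choose the $q^r$ independently, taking $q_{t,z}$ with probability $\zeta=(1-t\bar f_z)^{\bar n}$. The assumed error bound also holds under this mixture.

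\medskip\noindent\emph{Step 2: conditioning.}
Define the nonnegative measures $\lambda_r$, and the quantities
\[
\lambda_r=\frac1N\sum_{i:R_i=1_d}\hat w_i^r\delta_{X_i},\qquad
\Gamma_r(v)=\int u_v\,d\lambda_r,\qquad
V_r=\frac1{N^2}\sum_{i:R_i=1_d}(\hat w_i^r)^2.
\]
Also put $\vartheta(t,z,v)=\frac12\int u_v(1-\zeta+\zeta q_{t,z})$. The weights do not depend on the $Y_i$. Given everything else, the error is thus a sum of independent terms, with mean
\[
D=\sum_r\Gamma_r(v)-\vartheta
+\Big\{\frac1N\sum_{i:R_i=1_d}u_v(X_i)-\frac12\int u_v\Big\}
-\Big\{\frac1{2M}\sum_r\int u_vq^r-\vartheta\Big\}.
\]
Let $w_i=1+\sum_r\hat w_i^r$. The $i$th term has variance at least $3w_i^2/(4N^2)$ and deviates from its mean by at most $3w_i/(2N)$. By nonnegativity, $\sum_iw_i^2/N^2\ge\sum_rV_r$. Lemma~\ref{pz}(i) gives
\[
P\Big(D^2+\frac34\sum_rV_r>2\varepsilon^2\Big)\le192c_*=\eta/8.
\]
The two terms in braces are centered, with variances at most $1/N$ and $b^{2k}/M$. By \eqref{epscond} and Chebyshev's inequality, there is $\varepsilon_1=C\varepsilon$ such that
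\[
\calB_{t,z,v}=\Big\{\Big|\sum_r\Gamma_r(v)-\vartheta(t,z,v)\Big|>\varepsilon_1\Big\}\cup\Big\{\sum_rV_r>\varepsilon_1^2\Big\}
\]
has probability at most $\eta/4$ under the mixture with parameter $(t,z,v)$.

Let $\omega$ consist of the labels, the complete-case values of $X$, all the $Z$'s, and the random seed. Its law is free of the parameters. Given $\omega$, the measure $\lambda_r$ is a function of the values $\bx_r=(x_{r1},\dots,x_{rn_r})$ of $X$ in pattern $r$, and the $\bx_r$ are independent. Write $P_{t,z}$ for their conditional law, and $P_0$ for the uniform law obtained at $t=0$. By Fubini's theorem and Markov's inequality, we can fix $\omega$ so that $\max_rn_r\le\bar n$ and
\begin{equation}\label{avg}
\int P_0(\calB_{0,0,v})\,dv\le\eta,\qquad
\frac1{t_0}\iiint P_{t,z}(\calB_{t,z,v})\,dt\,dz\,dv\le\eta.
\end{equation}
Indeed, each of these two inequalities fails with probability at most $1/4$.

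Set $f_{ri}(z)=f_z(x_{ri})$ for $i\le n_r$, and $f_{ri}(z)=\bar f_z$ for $n_r<i\le\bar n$. Our choice of $\zeta$ makes the density of $\bx_r$ under $P_{t,z}$ equal to
\begin{equation}\label{lr}
1-\zeta+\prod_{i=1}^{\bar n}\{1-tf_{ri}(z)\}\le2.
\end{equation}

\medskip\noindent\emph{Step 3: from probabilities to expectations.}
Each $\Gamma_r$ is a polynomial in $v$ of degree at most $2j$. Let $\|\cdot\|$ be the supremum norm on $[0,1]^k$, and let $\varepsilon_2=(8k)^{2j}\varepsilon_1$. By \eqref{avg}, with $P_0$-probability at least $1-2\eta$ we have $|\sum_r\Gamma_r(v)-\vartheta(0,0,v)|\le\varepsilon_1$ on half of the cube. Lemma~\ref{remez} then gives
\begin{equation}\label{base}
P_0\Big(\Big\|\sum_r\Gamma_r-\vartheta(0,0,\cdot)\Big\|>\varepsilon_2\Big)\le2\eta.
\end{equation}
For independent copies $\Gamma_r'$, Lemma~\ref{levy} shows that $\max_r\|\Gamma_r-\Gamma_r'\|>2\varepsilon_2$ has probability at most $8\eta$. Also $P_0(\sum_rV_r>\varepsilon_1^2)\le\eta$. Hence there is a fixed realization, marked by $\circ$, such that
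\[
\sum_rV_r^\circ\le\varepsilon_1^2,\qquad P_0\big(\max_r\|\Gamma_r-\Gamma_r^\circ\|>2\varepsilon_2\big)\le16\eta.
\]

Whenever $\|\Gamma_r-\Gamma_r^\circ\|>2\varepsilon_2$ or $V_r>\varepsilon_1^2$, replace the weights of pattern $r$ by those of this realization. Denote the modified quantities by $\tilde\lambda_r$, $\tilde\Gamma_r$ and $\tilde V_r$. They are functions of $\bx_r$ alone, and the rule for replacement does not depend on $(t,z,v)$. Under $P_0$, some replacement occurs with probability at most $17\eta$. By independence, the individual replacement probabilities sum to at most $-\log(1-17\eta)\le34\eta$. By \eqref{lr}, some replacement occurs with probability at most $68\eta$ under every $P_{t,z}$.

Each $\tilde\Gamma_r(v)$ lies in a fixed interval of length $4\varepsilon_2$, and $0\le\tilde V_r\le\varepsilon_1^2$. By \eqref{avg}, the set $\mathcal E$ of parameters with $P_{t,z}(\calB_{t,z,v})\le2\eta$ fills at least half of the parameter box. Since $70\eta<1/192$, Lemma~\ref{pz}(ii) and \eqref{base} yield
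\begin{gather}
\E_0\sum_r\tilde V_r\le2\varepsilon_1^2,\qquad
\Big|\E_0\sum_r\tilde\Gamma_r(v)-\frac12\int u_v\Big|\le6\varepsilon_2\quad\text{for all }v,\label{mean0}\\
\Big|\E_{t,z}\sum_r\tilde\Gamma_r(v)-\vartheta(t,z,v)\Big|\le6\varepsilon_2\quad\text{on }\mathcal E.\label{mean1}
\end{gather}

\medskip\noindent\emph{Step 4: extrapolation.}
Consider the polynomial
\[
\Psi(t,z,v)=\sum_r\E_0\Big[\tilde\Gamma_r(v)\prod_{i=1}^{\bar n}\{1-tf_{ri}(z)\}\Big]
-\frac12\int u_v\,(1-tf_z)(1-t\bar f_z)^{\bar n-1}.
\]
By \eqref{lr}, the difference in \eqref{mean1} equals $\Psi(t,z,v)+(1-\zeta)\Psi(0,z,v)$. Thus $|\Psi|\le12\varepsilon_2$ on $\mathcal E$. Write $\Psi=\sum_lt^l\Psi_l(z,v)$. With $e_l$ the $l$th elementary symmetric polynomial in $\bar n$ variables,
\[
(-1)^l\Psi_l=\sum_r\E_0\big[\tilde\Gamma_r(v)\,e_l\{f_{r1}(z),\dots,f_{r\bar n}(z)\}\big]
-\frac12\int u_v(y)\,e_l\{f_z(y),\bar f_z,\dots,\bar f_z\}\,dy.
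\]
This has degree at most $2l$ in $z$ and $2j$ in $v$, and it vanishes for $l>\bar n$. The total mass of $\tilde\lambda_r$ is at most $(N\tilde V_r)^{1/2}\le C\sqrt N$. It follows that $\sum_l|\Psi_l|\le CN^2(1+\bar f_z)^{\bar n}$, so the terms with $l>J$ contribute at most $C\varrho$ to $\Psi$.

The remaining terms form a polynomial of degree at most $5J$ in $(t/t_0,z,v)\in[0,1]^{2k+1}$. By Lemma~\ref{remez}, the absolute values of its coefficients sum to at most $C^J(\varepsilon+\varrho)$. For a polynomial $G(z,v)$, let $\mathcal DG$ be the sum, over $|\iota|\le2j$, of its coefficients of $z^\iota v^\iota$. Then
\begin{equation}\label{diagup}
\Big|\mathcal D\sum_{l\le j}\Psi_l\Big|\le C^Jt_0^{-j}(\varepsilon+\varrho).
\end{equation}

If $G(z)$ has degree at most $2j$, the definition of $u_v$ gives
\[
\mathcal D\{G(z)u_v(y)\}=A_0\,\chi_b(y)\,G(y/b).
\]
So $\mathcal D$ moves the center $z$ to the position $y/b$ of the weight. For $y\in[0,b]^k$, we have $f_{y/b}(y)=1$. Put $H_r(y)=\prod_{i\le\bar n}\{1-f_{ri}(y/b)\}$. Both parts of Lemma~\ref{bonf}, together with $\tilde\lambda_r\ge0$, now give
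\begin{equation}\label{diaglow}
\frac1{A_0}\mathcal D\sum_{l\le j}\Psi_l\ge\sum_r\E_0\int\chi_bH_r\,d\tilde\lambda_r-\frac{b^k}2\binom{\bar n-1}j(3b)^{kj}.
\end{equation}

\medskip\noindent\emph{Step 5: the weights cannot concentrate where $H_r$ is small.}
Let $c_2=\frac14\int\chi$. If $6\varepsilon_2>c_2A_0b^k$, then $b^{-k-s}\varepsilon\ge C^{-j}$, and \eqref{key} holds because its left side is at most one. Otherwise, \eqref{mean0} at $v=0$ gives
\[
\sum_r\E_0\int\chi_b\,d\tilde\lambda_r\ge c_2b^k.
\]
On $[-b,2b]^k$ we have $1-f_z(x)\ge|x/b-z|^2/(4k)$, and $f_z$ vanishes elsewhere. Since $2a<k$, it follows that $\int(1-f_z)^{-a}\le1+Cb^k$. The same bound holds for $(1-\bar f_z)^{-a}$. Therefore $P_0\{H_r(y)\le\kappa\}\le\kappa^ae^{C\bar nb^k}$ for every $y\in[0,b]^k$ and $\kappa>0$.

The complete-case points are fixed by $\omega$, and there are at most $N^2$ pairs of a pattern and a complete case. The Cauchy--Schwarz inequality and \eqref{mean0} give
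\[
\sum_r\E_0\int\chi_b\one_{H_r\le\kappa}\,d\tilde\lambda_r
\le\Big(\E_0\sum_r\tilde V_r\Big)^{1/2}\big(N^2\kappa^ae^{C\bar nb^k}\big)^{1/2}
\le C\varepsilon N\kappa^{a/2}e^{C\bar nb^k}.
\]
Choose $\kappa$ to make the last expression equal to $c_2b^k/2$. Then
\[
\sum_r\E_0\int\chi_bH_r\,d\tilde\lambda_r\ge\frac{c_2b^k\kappa}2\ge C^{-1}b^ke^{-C\bar nb^k}\Big(\frac{b^k}{N\varepsilon}\Big)^{2/a}.
\]
Combining this with \eqref{diagup} and \eqref{diaglow}, and dividing by $b^k$, proves \eqref{key}.

\medskip\noindent\emph{Step 6: choice of parameters.}
Let $\varepsilon=N^{-\beta}$. For part (a), the condition $\beta>\beta_0$ allows us to choose $a$ with $\beta>2(1-\beta)/a$. Take $b=1/4$ and $\bar n=\lceil c_3\log N\rceil$, and let $j=J$ be the even member of $\{\bar n,\bar n+1\}$. The binomial coefficient and $\varrho$ vanish, so \eqref{key} gives $N^{-2(1-\beta)/a}\le C^{\bar n}N^{-\beta}$. This is false for large $N$ if $c_3$ is small. Next choose $c_0$ so small that $P(n_r>\bar n)\le(em/\bar n)^{\bar n}\le N^{-2}$. Then $\bar n$ is admissible, and \eqref{epscond} holds because $1/M=2m/N$ and $\beta<1/2$.

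For parts (b) and (c), take $\bar n=\lceil6N^\tau\rceil$ and $b=N^{-\gamma/k}$ with $\gamma>\tau$. Then $\bar n$ is admissible by the same tail bound, $\bar nb^k\to0$, and \eqref{epscond} holds. Keep $j$ fixed, and fix $J$ so large that $\varrho=O(N^{-1})$. With $a$ close to $k/2$, inequality \eqref{key} fails for large $N$ provided that
\begin{equation}\label{cond}
\frac{4(1-\beta+\gamma)}k<\min\Big\{j(\gamma-\tau),\ \beta-\gamma\Big(1+\frac{s+j\alpha}k\Big)\Big\}.
\end{equation}
In part (b), $\beta>\beta_\alpha$ means that $\beta>4(1-\beta)(1+\alpha/k)/k$. Pick $\gamma_0>4(1-\beta)/k$ with $\beta>\gamma_0(1+\alpha/k)$, and put $\gamma=\gamma_0/j$ and $\tau=\gamma_0/j^2$. As $j\to\infty$, the left side of \eqref{cond} tends to $4(1-\beta)/k$ and the right side tends to $\gamma_0$. So \eqref{cond} holds for a large even $j$.

In part (c), take $j=2$, and choose $\gamma>\tau$ and $\beta$ with $\gamma(1+\mu_2+2\mu_1)<\beta<1/2$. The right side of \eqref{cond} is positive and free of $k$, while the left side tends to zero as $k$ grows.
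\end{proof}

\section{Proof of Theorem \ref{bias}}\label{app:bias}

\noindent{\bf Proof sketch:}
We follow two bounds through the recursion, one on the $L_1$ norm of each term and one on its mean. The first keeps the correction small, and the second controls what is discarded. The discarded parts telescope, and only their high frequencies remain.

\begin{proof}
Call the pilot good if $\|\tilde q-q\|_\infty\le C_12^{-l_*\alpha}$. By Lemma~\ref{ops}, we can choose $C_1$, independently of $l_*$, so that this holds whenever the untruncated pilot is within $2^{-l_*\alpha}$ of its mean $S_{l_*}q$. For fixed $l_*$, only finitely many Fourier coefficients are involved. Hoeffding's inequality thus shows that the pilot is bad with probability at most $h^\sigma$, once $C_0$ is large. Below, bounds on means refer to a good pilot. All other bounds hold for every pilot.

There is $C_2$, independent of $l_*$, with $|\sd_l|\le C_22^{kl}$ and $|\bar\sd_l|\le C_22^{-\alpha l}$. Choose $\delta>0$ with $2^{k+2\delta}\le\Lambda$ and $\Lambda^\mu\le2^{\alpha-2\delta}$. Then choose $l_*$ with $C_2\sum_{l\ge l_*}2^{-\delta l}\le1/2$. The sum of $C_2^j$ over the tuples in the definition of $\sI_c$ is at most $2^{\delta c}\sum_{j\ge0}2^{-j}$. Consequently,
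\begin{equation}\label{IQ}
|\sI_c|+|\sQ_c|\le C2^{-\delta c}\Lambda^c,\qquad
|\bar\sI_c|+|\bar\sQ_c|\le C2^{-\delta c}\Lambda^{-\mu c}.
\end{equation}
The sums converge absolutely, and $\bar\sI=\tilde q^{-1}\sum_j(1-q/\tilde q)^j=1/q$.

Fix $l$. We claim that, for all $t$, $c$ and $\bx$,
\begin{equation}\label{ind}
\|\sG_c^{l,t}(\cdot;\bx)\|_1\le Ch^24^l\Lambda^c,\qquad
\|\bar\sG_c^{l,t}\|_\infty\le Ch^22^{l(2-\alpha)}\Lambda^{-\mu c},
\end{equation}
and that the same bounds hold for $\sH^{l,t}$. For $\sG^{l,0}$ this is Lemma~\ref{ops}. Applying $S_{l(t)}$ preserves both bounds up to a constant. So does multiplication by $\sI$ or $\sQ$, because the factors $2^{-\delta c}$ in \eqref{IQ} are summable. Deleting terms also preserves them. Since $T\le1+2/\epsilon$, the claim follows.

The operator $S_{l(t)}$ maps $L_1$ to $L_\infty$ with norm at most $C2^{kl(t)}$. Hence \eqref{IQ} and \eqref{ind} also give $|\sH_c^{l,t}|\le Ch^24^l2^{kl(t)}\Lambda^c$. Summing over the indices in \eqref{keep}, we find $|\Xi^{l,t}|\le Ch^\epsilon$ and $|\Xi|\le C\ell h^\epsilon$. Thus $|\xi_j|\le C\ell^2h^\epsilon\le1$ for small $h$. By induction, $\sH_c^{l,t}$ needs at most $c+t+1$ sample points. Condition \eqref{keep} forces $\Lambda^c\le h^{-2}$, and different summands may share points. A block therefore contains enough points when $C_0$ is large.

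Taking means in the recursion gives
\begin{equation}\label{rec}
S_{l(t)}\bar\sG^{l,t}=q\,\bar\sH^{l,t}=q\,\bar\Xi^{l,t}+\bar\sG^{l,t+1}.
\end{equation}
Here $\bar\sG^{l,t+1}$ is $q$ times the sum of $\bar\sH_c^{l,t}$ over the indices that violate \eqref{keep}. By \eqref{ind} and $\sigma=2+2\mu$,
\begin{align*}
\|\bar\sG^{l,t+1}\|_\infty
&\le Ch^22^{l(2-\alpha)}\big(h^{2-\epsilon}4^l2^{kl(t)}\big)^\mu\\
&=Ch^{\sigma-\epsilon\mu}\,2^{l(\sigma-\alpha)}\,2^{k\mu l(t)}
\le Ch^{\sigma-\epsilon\mu}\,2^{\sigma l(t)}.
\end{align*}
The last step uses $\sigma<\alpha$, $l(t)\le l+1$ and $k\mu<\alpha$.

Set $l(T+1)=-1$. Since $S_{l+1}D_l=D_l$, equation \eqref{rec} telescopes to
\[
D_lq-q\sum_{t=0}^T\bar\Xi^{l,t}=\sum_{t=0}^T(\Id-S_{l(t+1)})\bar\sG^{l,t+1}.
\]
Integrate against $g$ and move the symmetric operator $\Id-S_{l(t+1)}$ onto $g$. By Lemma~\ref{ops}, each summand is at most
\[
Ch^{\sigma-\epsilon\mu}2^{\sigma\{l(t)-l(t+1)\}}\|g\|_{C^\sigma}\le Ch^{\sigma-\epsilon\mu-\epsilon\sigma}\|g\|_{C^\sigma}.
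\]
Now sum over $t$ and $l$, and average over the pilot. A bad pilot contributes $O(h^\sigma)\|g\|_\infty$, because $\Xi$ and $\Theta$ are bounded. As $\mu<\sigma$, we obtain
\[
\Big|\int(q\,\E\Xi-\Theta)g\Big|\le Ch^{(1-2\epsilon)\sigma}\|g\|_{C^\sigma}.
\]

The first point of a block is independent of its $\Xi$, so $\bar q=K_h(q+q\,\E\Xi)$. This gives $\|\bar q-q\|_\infty\le C(h^2+\ell h^\epsilon)$, which implies the first bound of the theorem. By \eqref{theta}, $\bar q-q=K_h(q\,\E\Xi-\Theta)+O(h^\alpha)$ uniformly. The second bound follows because $K_h$ is symmetric and does not increase the $C^\sigma$ norm.
\end{proof}

\section{Proof of Theorem \ref{upper}}\label{app:upper}

\noindent{\bf Proof sketch:}
Given the complete cases, the patterns are independent, so their fluctuations average out and only their biases add up. The estimated denominator supplies the centering in the influence function, as in \citet{hir}.

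\begin{proof}
Condition on the labels. With probability tending to one, $n\ge N/(2B)$. In part (b), a Chernoff bound and a union bound show that we may also assume $n_r\ge m_0$ for all $r$, since $h$ will be a fixed negative power of $N$. Let $K$ be the kernel in use, either $K_h$ or $S_\ell$. For every nonempty pattern, $\bar q^r=\E(\hat q^r\mid n_r)$ satisfies
\begin{equation}\label{weak}
\|\bar q^r-q^r\|_\infty=o(1),\qquad\Big|\int(\bar q^r-q^r)g\Big|\le Ch^{\sigma'}\|g\|_{C^\rho}.
\end{equation}
In part (a) this holds with $\sigma'=\min(\alpha,2)$, by Taylor's formula. In part (c) it holds with $\sigma'=\alpha$, by Lemma~\ref{ops}. In part (b), Theorem~\ref{bias} gives it for any $\sigma'<\min(\alpha,s,2+2\alpha/k)$.

Write $Y=\psi(L)$, and let $\bbP_n$ denote the average over complete cases. The contribution of pattern $r$ to \eqref{est} is
\[
T_r=\frac1N\sum_{j=1}^{n_r}(1+\xi_j)\hat U^r(x_j),\qquad
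\hat U^r(x)=\bbP_n\{K(L^r,x)Y/\hat p^r(L^r)\}.
\]
Put $A_r=T_r-N^{-1}\sum_ju^r(x_j)$. Given the complete cases, the $A_r$ are independent, with variances at most
\[
CN^{-2}n_r\big(\|\hat U^r-u^r\|_2^2+m_0^{-1}\|\hat U^r\|_2^2\big).
\]
The second term accounts for at most $n_r/m_0$ independent blocks, each with one multiplier $|\xi_j|\le1$. Since $m_0\to\infty$, Lemma~\ref{plug}(i) shows that $\sum_rA_r$ differs from its conditional mean by $O_p(N^{-1}h^{-k/2})+o_p(N^{-1/2})$.

The conditional mean of $A_r$ is $(n_r/N)\{\bbP_n(\bar q^rY/\hat p^r)-\int q^ru^r\}$. Let $W_r=\bbP_n\{(q^r/p^r)(Y-u^r)\}$. Lemma~\ref{plug}(ii) and $\sum_rn_r\le N$ give
\begin{align*}
\hat\bbP_N\psi={}&\frac1N\sum_{i=1}^N\Big\{\one_{R_i=1_d}Y_i+\sum_r\one_{R_i=r}u^r(L_i^r)\Big\}+\sum_r\frac{n_r}NW_r\\
&+O_p(h^{\sigma'}+N^{-1}h^{-k/2})+o_p(N^{-1/2}).
\end{align*}

The first line becomes $\E\{\psi(L)\}+N^{-1}\sum_iF(L_i,R_i)$ if the coefficient $n_r$ is replaced by $n\pi_r/\pi_{1_d}$. To bound this change, condition only on $n$ and the complete cases. The other $N-n$ labels are independent, with probabilities $\pi_r'=\pi_r/(1-\pi_{1_d})$. The change has conditional mean $\{1-n/(N\pi_{1_d})\}\sum_r\pi_r'W_r$, up to sign, and conditional variance at most $N^{-1}\sum_r\pi_r'W_r^2$. Since $\E(W_r^2\mid n)\le C/n$, it is $O_p(N^{-1})$.

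Taking $h=N^{-2/(2\sigma'+k)}$, we conclude that
\[
\hat\bbP_N\psi-\E\{\psi(L)\}=\frac1N\sum_{i=1}^NF(L_i,R_i)+O_p\big(N^{-2\sigma'/(2\sigma'+k)}\big)+o_p(N^{-1/2}).
\]
The estimator is efficient whenever $\sigma'>k/2$. This covers part (c) and part (a) with $k\le3$. For $k\ge4$, part (a) has $\sigma'=2$, which gives the exponent $\beta_0$. In part (b), we can take $\sigma'>k/2$ if $\alpha>k(k-4)/4$. Otherwise $2+2\alpha/k\le k/2<\rho$, so $\sigma'$ can approach $2+2\alpha/k$, and the exponent approaches $\beta_\alpha$.
\end{proof}

\section{Related lemmas}

\begin{lemma}\label{pz}
Let $S$ be a constant plus a finite sum of independent variables, each of which is within $\delta$ of its mean. Put $A=\E(S^2)$.
\begin{enumerate}[label=(\roman*)]
\item If $A>0$ and $\delta^2\le3A$, then $P(S^2>A/2)\ge1/192$.
\item If $P(|S|>\delta)<1/192$, then $A\le2\delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
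With $V=\mathrm{Var}(S)$, we have $\E(S^4)\le8(\E S)^4+8(3V^2+\delta^2V)$. In (i) this is at most $48A^2$, and the Paley--Zygmund inequality applies. If $A>2\delta^2$, then (i) gives $P(|S|>\delta)\ge1/192$, which proves (ii).
\end{proof}

\begin{lemma}[Remez inequality]\label{remez}
Let $G$ be a polynomial of total degree at most $D\ge1$ in $p$ variables. Suppose that $|G|\le1$ on a subset of $[0,1]^p$ of measure at least $1/2$. Then $|G|\le(8p)^D$ on $[0,1]^p$, and the absolute values of the coefficients of $G$ sum to at most $C_p^D$.
\end{lemma}

\begin{proof}
\citet{bg} proved that $\sup_V|G|\le(4p|V|/|E|)^D\sup_E|G|$ for a convex body $V\subset\bbR^p$ and a measurable $E\subset V$ of positive volume. This gives the first claim. Next expand $G$ in products of the Chebyshev polynomials $T_i(2x-1)$ with $i\le D$. Each coefficient in this expansion is at most $2^p\sup|G|$ in absolute value. The absolute monomial coefficients of $T_i(2x-1)$ sum to $T_i(3)\le6^i$, and the second claim follows.
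\end{proof}

\begin{lemma}[L\'evy's inequality; Proposition 2.3 of \cite{lt}]\label{levy}
If $G_1,\dots,G_M$ are independent symmetric random vectors in a finite-dimensional normed space, then $P(\max_r\|G_r\|>x)\le2P(\|\sum_rG_r\|>x)$ for all $x>0$.
\end{lemma}

\begin{lemma}[Bonferroni's inequality]\label{bonf}
Let $j$ be even and $f_1,\dots,f_{\bar n}\in[0,1]$. Then $\sum_{l\le j}(-1)^le_l(f_1,\dots,f_{\bar n})\ge\prod_i(1-f_i)$. If $f_1=1$, the left side equals $e_j(f_2,\dots,f_{\bar n})$.
\end{lemma}

\begin{proof}
The identity follows by telescoping from $e_l(1,\mathbf f)=e_l(\mathbf f)+e_{l-1}(\mathbf f)$. Both sides of the inequality are affine in each variable, so it suffices to check the vertices of the cube. At the origin both sides equal one. At any other vertex the right side is zero, and the left side is nonnegative by the identity.
\end{proof}

\begin{lemma}\label{ops}
For every $\rho>0$ and $l\ge-1$,
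\[
\|S_l(\cdot,x)\|_1\le C,\qquad|S_l(y,x)|\le C2^{kl},\qquad\|g-S_lg\|_\infty\le C2^{-l\rho}\|g\|_{C^\rho}.
\]
If $0\le l\le\ell$, then $\|D_l(\cdot,x)\|_1\le Ch^24^l$ and $\|D_lq\|_\infty\le Ch^22^{l(2-\alpha)}\|q\|_{C^\alpha}$.
\end{lemma}

\begin{proof}
Let $\varphi_1$ be smooth and supported in $\{|\nu|\le2\}$, with inverse Fourier transform $\check\varphi_1$. By Poisson summation, the multiplier $\varphi_1(2^{-l}\nu)$ has as its kernel the periodization of $2^{kl}\check\varphi_1(2^l\cdot)$. Its $L_1$ norm is at most $\|\check\varphi_1\|_1\le C\|\varphi_1\|_{C^{k+1}}$. This proves the first bound, and counting frequencies proves the second. The function $\check\varphi$ has integral one and vanishing moments of all positive orders, so Taylor's formula proves the third.

For $D_l$, take $\varphi_1(\nu)=\{\exp(2\pi^2h^24^l|\nu|^2)-1\}\{\varphi(\nu)-\one_{l\ge1}\varphi(2\nu)\}$. Its $C^{k+1}$ norm is $O(h^24^l)$, because $h2^l\le1$. For $l\ge2$ we have $D_lq=D_l(q-S_{l-2}q)$, which gives the last bound. For $l<2$ it follows directly from the $L_1$ bound.
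\end{proof}

\begin{lemma}\label{plug}
In the setting of Appendix~\ref{app:upper}, conditionally on labels with $n\ge N/(2B)$ and uniformly in $r$:
\begin{enumerate}[label=(\roman*)]
\item $\E\|\hat U^r-u^r\|_2^2\le C/(Nh^k)+o(1)$.
\item If \eqref{weak} holds, then $\E|\bbP_n(\bar q^rY/\hat p^r)-\int q^ru^r-W_r|\le Ch^{\sigma'}+o(N^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Omit $r$, and write $X=L^r$, $S=S_{l_p}$ and $J_N=2^{kl_p}$. Let $P$ denote expectation among complete cases. Since $\rho>k/2$,
\[
J_N/N+J_N^{-2\rho/k}=o(N^{-1/2}).
\]
In a bounded real orthonormal Fourier basis $(\phi_a)$ of $\domr$,
\begin{equation}\label{four}
\tilde p-Sp=\sum_a\varphi_a\phi_a\cdot(\bbP_n-P)\phi_a,
\end{equation}
with $O(J_N)$ terms and $0\le\varphi_a\le1$. Hence $\E\|\tilde p-p\|_\infty^2\le C(J_N^2/N+J_N^{-2\rho/k})=o(1)$.

(i) With $p$ in place of $\hat p$, the statistic $\hat U(x)$ has mean $Ku(x)=u(x)+o(1)$ and variance $O(N^{-1}h^{-k})$, uniformly in $x$. The replacement changes it by at most $\|1/\hat p-1/p\|_\infty\,\bbP_n|K(X,x)|$. The first factor is bounded and tends to zero in mean square. The second has bounded mean and variance $O(N^{-1}h^{-k})$. This proves (i).

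(ii) Since $p\ge1/B$,
\[
\Big|\frac1{\hat p}-\frac1p+\frac{\tilde p-p}{p^2}\Big|\le C(\tilde p-p)^2.
\]
Separating the contribution of each observation to its own value of $\tilde p$ gives
\[
\E\,\bbP_n(\tilde p-p)^2\le C(J_N/N+J_N^2/N^2+J_N^{-2\rho/k})=o(N^{-1/2}).
\]
It remains to study $\bbP_n(\bar qY/p)-\bbP_n\{\bar qY(\tilde p-p)/p^2\}$. We split $\tilde p-p$ into $Sp-p$ and $\tilde p-Sp$.

The term $\bbP_n\{\bar qY(Sp-p)/p^2\}$ has variance $o(1/N)$ and mean $\int\bar qu(Sp-p)/p$. The function $u(Sp-p)/p$ has bounded $C^\rho$ norm, so replacing $\bar q$ by $q$ costs $O(h^{\sigma'})$. By the Fourier supports, the resulting integral equals $\int(Sp-p)\,(\Id-S_{l_p-1})(qu/p)$, which is $O(J_N^{-2\rho/k})$.

By \eqref{four}, the other term is $\sum_a\varphi_a\,\bbP_n(\bar qY\phi_a/p^2)\,(\bbP_n-P)\phi_a$. Replacing the first average in each summand by its mean costs $O(J_N/N)$ in expected absolute value, by the Cauchy--Schwarz inequality. What is left is $(\bbP_n-P)S(\bar qu/p)$.

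Finally, $\int\bar qu=\int qu+O(h^{\sigma'})$. Up to the permitted error, we have shown that
\[
\bbP_n(\bar qY/\hat p)-\int qu=(\bbP_n-P)\{\bar qY/p-S(\bar qu/p)\}.
\]
By \eqref{weak} and Lemma~\ref{ops}, the function in braces differs uniformly by $o(1)$ from $(q/p)(Y-u)$, which has mean zero. This proves (ii).
\end{proof}

\end{document}
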